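\documentclass[a4paper,10pt,reqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round,comma]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title[Projected Formulations for Survivable Networks]{Projected Formulations for Survivable Networks\\ with Integral Routing: A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every demand graph, we determine how many integer variables are needed to formulate survivable network design with integral routing on $n$ links. For undirected networks the worst-case number is $\Theta(n)$, $\Theta(n\log n)$ or $2^{\Theta(n)}$, according as the matching number of the demand graph is one, two or at least three. For directed networks it is $\Theta(n)$ if the commodities share their source or their sink, and $2^{\Theta(n)}$ otherwise. The bound $O(n\log n)$ comes from a description of integral routability by metric inequalities whose right-hand sides depend on residues. In the exponential cases, protection against any $q$ link failures requires $\Theta(n^{q+1})$ integer variables for each fixed $q$, so the usual formulation with one routing per failure state is optimal up to a constant factor. The lower bounds are unconditional and allow arbitrary convex constraints.
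\end{abstract}

\maketitle

\section{Introduction}

The operator of a telecommunications network has to decide how much capacity to install on each link. The capacities must carry the traffic between given pairs of terminals, and they must continue to do so in each of a list of \emph{failure states}. We consider \emph{complete rerouting}, where the traffic may be routed afresh in every state, and \emph{integral routing}, where it travels in indivisible units.

The usual integer program for this problem has one set of routing variables for each failure state. With $n$ links, of which any $q$ may fail, this means on the order of $n^{q+1}$ integer variables per commodity, although only $n$ numbers are to be decided. For fractional routing the routing variables can be eliminated by the metric inequalities of \citet{Iri} and \citet{OK}. This is the basis of the model of \citet{SD}, which is called a \emph{projected formulation}.

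\citet{EKL} pointed out that no such formulation was known for integral routing, and they constructed one. They decompose the sets of feasible routings into Minkowski sums, and they introduce one integer variable for each of the finitely many \emph{irreducible networks} on the given topology. They gave no bound on the number of these variables and expected it to be very large. This leaves open whether the routing variables can be eliminated with any real saving, by their method or by another.

Related questions have since been studied in two-stage stochastic integer programming. \citet{CKLPP} proved that a finitely generated submonoid of $\Z^m$ is described by linear inequalities on each residue class of a suitable modulus. \citet{ER} and \citet{Lig} extended this to integer hulls and value functions. The general bound on the modulus is doubly exponential in $m$. Recording a residue class then takes exponentially many binary variables, which is no better than listing the routings. \citet{JKL} proved a conditional doubly exponential lower bound on the running time for general two-stage programs. These results do not tell us what happens for networks.

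Lower bounds on the number of integer variables are known for some combinatorial polytopes, provided that the number of constraints is limited \citep{CWZ}. \citet{LVZ} gave a criterion that needs no such limit, and we shall use it.

\subsection*{Contribution of this paper}
We show that the answer is determined by the \emph{demand graph} $H$, which has one edge or arc for each commodity. For undirected $H$, let $\nu(H)$ be the largest number of pairwise disjoint edges. We call $H$ \emph{tame} if it is undirected with $\nu(H)\le2$, or if it is directed and all its arcs have the same tail or all have the same head. Otherwise we call $H$ \emph{wild}.

Let $\iota_H(n)$ be the least number of integer variables that suffices to describe the set of survivable capacity vectors, for every network with at most $n$ links, every list of failure states and every demand vector. Continuous variables and convex constraints may be used without limit. Precise definitions are given in Section~\ref{sec:defs}.

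\begin{Theorem}\label{main}
For every fixed demand graph $H$ with at least one commodity,
\[
\iota_H(n)=
\begin{cases}
\Theta(n) & \text{if $H$ is directed and tame, or undirected with $\nu(H)=1$,}\\
\Theta(n\log n) & \text{if $H$ is undirected with $\nu(H)=2$,}\\
2^{\Theta(n)} & \text{if $H$ is wild.}
\end{cases}
\]
The upper bounds are attained by integer linear formulations that are valid for all demand vectors at once.
\end{Theorem}

In the second case a projected formulation with nearly linearly many variables exists, however many failure states there are, even though deciding the existence of a single routing is NP-complete \citep{EIS}. In the third case the lower bound holds for the most common failure model, and it is sharp.

\begin{Theorem}\label{wild}
Let $H$ be wild. For all integers $q\ge1$ and $b\ge2$ there is a supply graph with $O(qb)$ links for which the following holds when any $q$ links may fail.
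\begin{enumerate}[\rm(i)]
\item For a suitable demand vector, every formulation of the set of survivable capacity vectors has at least $qb^{q+1}/2$ integer variables.
\item There are at least $2^{b^q/2}$ indecomposable survivable networks.
\end{enumerate}
The implied constant depends only on $H$.
\end{Theorem}

For fixed $q$, part~(i) gives $\Omega(n^{q+1})$, which matches the usual formulation. This includes the case of single link failures. Part~(ii), with $b=2$, shows that the reformulation of \citet{EKL} can have $2^{2^{\Omega(n)}}$ variables, already for two commodities.

The complexity of the optimization problem changes at the same boundary.

\begin{Theorem}\label{complexity}
Fix $H$. If $H$ is tame, the survivable capacity expansion problem can be solved in time $2^{O(n\log n)}$ times a polynomial in the input length. If $H$ is wild, it is NP-hard even when $n$ is logarithmic in the input length and the failure states are all sets of at most $q$ links, with $q$ part of the input.
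\end{Theorem}

\subsection*{Outline}
Section~\ref{sec:defs} fixes the model. In Section~\ref{sec:tame} we construct the projected formulations for tame demand graphs. In Section~\ref{sec:sim} we show that a network with a wild demand graph can simulate a system of integer equations in which the failed links set some of the variables. This yields Theorem~\ref{wild} in Section~\ref{sec:wild}. The lower bound for two undirected commodities follows in Section~\ref{sec:two} and completes Theorem~\ref{main}. Section~\ref{sec:design} treats the design problem.

\section{Survivable networks and their formulations}\label{sec:defs}

\subsection{Networks and failure models}
Let $G=(V,E)$ be a supply graph with $n$ links, where parallel links are allowed. Let $H$ be a simple demand graph with commodities $(s_l,t_l)$, $l=1,\dots,k$. The two graphs are both directed or both undirected. We assume that $G$ has an $s_l$--$t_l$ path for each $l$, and we put $m=n+k$.

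A \emph{network} is a vector $v=(c,d)\in\Z^m_+$ of capacities and demands. A \emph{routing} of $v$ consists of $d_l$ simple $s_l$--$t_l$ paths for each $l$, with repetitions allowed, such that each link $a$ lies on at most $c_a$ of all these paths. Let $\cR$ be the set of networks that have a routing.

The monoid $\cR$ is generated by the \emph{elementary networks}. These are the vectors $(\mathbf 1_P,\mathbf 1_l)$ for the $s_l$--$t_l$ paths $P$ and the vectors $(\mathbf 1_a,0)$ for $a\in E$, where $\mathbf 1$ denotes an incidence vector. There are at most $2^m$ of them, and they generate $\Z^m$ as a group. The convex cone $\cC$ that they span consists of the fractionally routable vectors.

\begin{Definition}
A \emph{failure state} $\sigma$ is a set of links and commodities, and $\pi_\sigma\colon\R^m\to\R^m$ sets the coordinates in $\sigma$ to zero. A \emph{failure model} is a set $\Sigma$ of failure states. The \emph{survivable} networks form the monoid
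\[
\cS_\Sigma=\{\,v\in\Z^m_+:\pi_\sigma v\in\cR\text{ for all }\sigma\in\Sigma\,\}.
\]
We write $\cS_\Sigma(d)=\{c:(c,d)\in\cS_\Sigma\}$. The model $\Sigma_q$ consists of all sets of at most $q$ links.
\end{Definition}

This covers total failures of links and of nodes, in any combination.

\begin{Remark}
A nonzero element of $\cS_\Sigma$ is \emph{indecomposable} if it is not a sum of two nonzero elements. \citet{EKL} observe that the Minkowski summands of a network that survives link failures survive them too, since a routing that avoids some links splits into routings that avoid them. Hence every indecomposable element of $\cS_{\Sigma_q}$ is an irreducible network in their sense, and it has its own variable in their reformulation.
\end{Remark}

\subsection{Counting integer variables}

\begin{Definition}
A \emph{formulation} of a set $X\subseteq\Z^j$ with $p$ integer variables is a convex set $F\subseteq\R^j\times\R^{j'}\times\R^p$, for some $j'$, such that
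\[
X=\{\,x\in\R^j:(x,y,z)\in F\text{ for some }y\in\R^{j'},\ z\in\Z^p\,\}.
\]
The least possible $p$ is denoted by $\iota(X)$. We let $\iota_H(n)$ be the maximum of $\iota(\cS_\Sigma(d))$ over all $G$ with at most $n$ links, all $\Sigma$ and all $d$.
\end{Definition}

Thus a formulation describes the feasible set itself, and not only its convex hull. The next statement is the midpoint lemma of \citet{LVZ}.

\begin{Lemma}\label{midpoint}
Let $Y\subseteq X$. If no midpoint of two distinct points of $Y$ lies in $X$, then $\iota(X)\ge\log_2|Y|$.
\end{Lemma}
\begin{proof}
Lift each point of $Y$ to a point $(x,y,z)\in F$ with $z$ integral. If $|Y|>2^p$, two of the vectors $z$ agree modulo~$2$. The midpoint of the two lifts then projects into $X$.
\end{proof}

Taking $d=0$ and $Y=\{0,1\}^n$ gives $\iota_H(n)\ge n$. On the other hand, the node-arc formulation uses at most $2kn$ integer flow variables for each inclusion-maximal failure state. Therefore
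\begin{equation}\label{trivial}
n\le\iota_H(n)\le m+2kn\,2^m,\qquad
\iota(\cS_{\Sigma_q})\le m+2kn\binom nq\quad(q\le n).
\end{equation}

\section{The tame case: Metric inequalities with residues}\label{sec:tame}

\subsection{Bounded fractionality}
For link lengths $\ell\in\Z^E_+$ consider the linear form
\[
f_\ell(c,d)=\sum_{a\in E}\ell_ac_a-\sum_{l=1}^k\dist_\ell(s_l,t_l)\,d_l .
\]
The \emph{metric inequality} $f_\ell\ge0$ is valid for $\cC$. We use the following results of multiflow theory.

\begin{Theorem}\label{known}
Let $H$ be undirected with $\nu(H)\le2$.
\begin{enumerate}[\rm(i)]
\item If $v\in\cC\cap\Z^m$, then $24v\in\cR$.
\item There is a finite list of connected graphs, independent of $G$ and $H$, such that a vector $(c,d)\ge0$ lies in $\cC$ if and only if
\[
\sum_{a=uw\in E}c_a\dist_\Gamma(\phi(u),\phi(w))\ge\sum_{l=1}^k d_l\dist_\Gamma(\phi(s_l),\phi(t_l))
\]
for every graph $\Gamma$ in the list and every map $\phi\colon V\to V(\Gamma)$.
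\end{enumerate}
\end{Theorem}

Such a graph $H$ is contained in a union of two stars, in a union of a star and a triangle, in $K_5$, or in two disjoint triangles. For the first three cases see \citet{Kar} and \citet[Chapters 71 and 72]{Sch}; there the factor is $2$, and the graphs $K_2$ and $K_{2,3}$ suffice. For two triangles, (i) is due to \citet{Hir12}, and (ii) is the multiflow form of the metric packing theorem of \citet{Hir10}.

Let $\lambda\ge1$ be the largest diameter of a graph in the list, and let $K=24$. Let $\cF$ consist of the $m$ coordinate forms and the forms $f_\ell$ with $\ell\in\{0,\dots,\lambda\}^E$. The inequality in (ii) follows from $f_\ell\ge0$ for $\ell_{uw}=\dist_\Gamma(\phi(u),\phi(w))$. Hence
\begin{equation}\label{property}
K(\cC\cap\Z^m)\subseteq\cR,\qquad
\cC=\{\,v:f(v)\ge0\text{ for all }f\in\cF\,\}.
\end{equation}
For tame directed $H$, \eqref{property} follows from the max-flow min-cut theorem. In Sections~\ref{ss:int} and~\ref{ss:proj} we assume only \eqref{property}, with constants $K$ and $\lambda$.

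\subsection{A description of integral routability}\label{ss:int}
Put
\[
B=K\lambda(k+1)n^2 .
\]
The first lemma shows that slack beyond $B$ in a metric inequality is never needed.

\begin{Lemma}\label{slack}
Let $u\in\cR$ and $v\in\Z^m$ with $v\equiv u\pmod K$. If $f(v)\ge\min\{f(u),B\}$ for all $f\in\cF$, then $v\in\cR$.
\end{Lemma}
\begin{proof}
By flow decomposition, applied to one commodity at a time, $u$ has a routing with at most $n$ distinct paths per commodity. Adding the unused capacities, we obtain $u=\sum_i x_ip^i$ with $x_i\in\Z_+$ and at most $(k+1)n$ elementary networks $p^i$. Let
\[
w=\sum_i(x_i\bmod K)\,p^i\in\cR .
\]
For $f\in\cF$ we have $0\le f(p^i)\le\lambda n$, and so $f(w)\le\min\{f(u),B\}\le f(v)$. Also $w\equiv v\pmod K$. Thus $(v-w)/K\in\cC\cap\Z^m$, and \eqref{property} gives $v-w\in\cR$. Hence $v\in\cR$.
\end{proof}

Let $\cG$ be the set of all sums of at most $m$ forms from $\cF$. Their coefficients are integers of absolute value at most $\lambda mn$, so $|\cG|=2^{O(m\log m)}$. For $g\in\cG$ and $v\in\Z^m$ define
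\[
\gamma_g(v)=\min\{\,g(u):u\in\cR,\ u\equiv v\pmod B\,\}.
\]
This is a non-negative integer that depends only on $v$ modulo $B$. It is the value of a group problem in the sense of \citet{Gom}, namely the length of a shortest path from $0$ to $v$ in $(\Z/B\Z)^m$, where adding an elementary network $p$ has length $g(p)$.

\begin{Theorem}\label{japanese}
A vector $v\in\Z^m$ lies in $\cR$ if and only if
\begin{equation}\label{residue}
g(v)\ge\gamma_g(v)\qquad\text{for all }g\in\cG .
\end{equation}
\end{Theorem}
\begin{proof}
Necessity is clear. Suppose that \eqref{residue} holds. Then $f(v)\ge0$ for all $f\in\cF$. Let $T$ be a maximal linearly independent subset of $\{f\in\cF:f(v)<B\}$, and let $g\in\cG$ be its sum. Choose $u$ attaining $\gamma_g(v)$.

For $f\in T$, the number $f(u)$ is non-negative and congruent to $f(v)$ modulo $B$, so $f(u)\ge f(v)$. Since $g(u)\le g(v)$, equality holds for every $f\in T$. By linearity, $f(u)=f(v)$ for every $f\in\cF$ with $f(v)<B$. Now Lemma~\ref{slack} applies.
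\end{proof}

The idea of summing the forms that are small on a residue class is taken from \citet{CKLPP}. What is new is that the modulus is polynomial in $m$ instead of doubly exponential.

\subsection{The projected formulation}\label{ss:proj}

\begin{Theorem}\label{formulation}
For every failure model $\Sigma$, the set $\cS_\Sigma$ has an integer linear formulation with $O(m\log m)$ variables and $2^{O(m\log m)}$ inequalities.
\end{Theorem}
\begin{proof}
Let $L=\lceil\log_2B\rceil$. For $\beta=(\beta^0,\dots,\beta^{L-1})\in\{0,1\}^{mL}$ put $\rho(\beta)=\sum_j2^j\beta^j\in\Z^m$. Consider the system
\begin{equation}\label{ilp}
\begin{aligned}
&v=Bz+\rho(\beta),\qquad v\in\Z^m_+,\quad z\in\Z^m,\quad\beta\in\{0,1\}^{mL},\\
&g(\pi_\sigma v)\ge\gamma_g\bigl(\pi_\sigma\rho(\bar\beta)\bigr)\,\bigl(1-\|\beta-\bar\beta\|_1\bigr)
\quad\text{for }\sigma\in\Sigma,\ g\in\cG,\ \bar\beta\in\{0,1\}^{mL}.
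\end{aligned}
\end{equation}
For fixed $\bar\beta$, the distance $\|\beta-\bar\beta\|_1$ is an affine function of the binary vector $\beta$. Every $v\in\Z^m_+$ satisfies the first line for some $z$ and $\beta$. The inequalities with $\bar\beta=\beta$ state that $v\in\cS_\Sigma$, by Theorem~\ref{japanese}. The others have non-positive right-hand sides, so they hold for every $v\in\cS_\Sigma$.
\end{proof}

Apart from the network itself, the only variables are its quotient by $B$ and the binary digits of the remainder. Lemma~\ref{slack} also gives a counterpart to Theorem~\ref{wild}(ii).

\begin{Corollary}
For every $\Sigma$, the indecomposable elements of $\cS_\Sigma$ have entries at most $2^{O(m\log m)}$. In particular, there are at most $2^{O(m^2\log m)}$ of them.
\end{Corollary}
\begin{proof}
By Cramer's rule, the cone $\{v\ge0:f(\pi_\sigma v)\ge0\text{ for }f\in\cF,\ \sigma\in\Sigma\}$ is spanned by nonzero integer vectors with entries at most $m!\,(\lambda n)^m$. Write $v\in\cS_\Sigma$ as a non-negative combination $\sum_i\alpha_iz^i$ of at most $m$ of them. It suffices to show that $v$ decomposes if some coefficient, say $\alpha_1$, is at least $B+K$.

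We have $Kz^1\in\cS_\Sigma$ by \eqref{property}, and $v'=v-Kz^1$ is non-negative and nonzero. If $f(\pi_\sigma z^1)=0$, then $f(\pi_\sigma v')=f(\pi_\sigma v)$. Otherwise $f(\pi_\sigma v')\ge\alpha_1-K\ge B$. So $v'\in\cS_\Sigma$ by Lemma~\ref{slack}.
\end{proof}

\subsection{Stars and triangles}

\begin{Lemma}\label{linear}
If $H$ is directed and tame, or undirected with $\nu(H)=1$, then $\cS_\Sigma$ has an integer linear formulation with at most $3m$ variables.
\end{Lemma}
\begin{proof}
The graph $H$ is a star or an undirected triangle. For a star, the max-flow min-cut theorem gives $\cR=\cC\cap\Z^m$, and no extra variables are needed.

For a triangle, attach to each of the three terminals a new node, by a link whose capacity is the total demand at that terminal. A routing exists if and only if $d_1+d_2+d_3$ paths between distinct new nodes fit into the capacities. Indeed, such paths fill the three new links, and this determines the number of paths for each pair. By the theorem of \citet{Mad}, see also \citet[Chapter 73]{Sch}, the maximum number of such paths is the minimum of
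\[
c(E_X)+\sum_j\bigl\lfloor c(\delta(Y_j))/2\bigr\rfloor .
\]
The minimum is over all partitions of the nodes into sets $X_1,X_2,X_3,Y_1,Y_2,\dots$ with one new node in each $X_i$. Here $E_X$ is the set of links between different sets $X_i$, and $\delta(Y_j)$ is the cut defined by $Y_j$. Hence $\cR$ is described within $\Z^m_+$ by the conditions
\[
2c(E_X)+\sum_jc(\delta(Y_j))-2(d_1+d_2+d_3)\ \ge\ \bigl|\{j:c(\delta(Y_j))\text{ is odd}\}\bigr| .
\]
The left-hand sides are linear in $v$. The right-hand sides are non-negative and depend only on $v$ modulo $2$. So the construction \eqref{ilp} applies with $B=2$.
\end{proof}

\section{Systems of equations and networks}\label{sec:sim}

\subsection{Selector systems}

\begin{Definition}
A \emph{selector system} has finitely many variables $y$, each ranging over $\{0,\dots,U_y\}$ for a positive integer bound $U_y$. A \emph{literal} is an expression $y$ or $U_y-y$. Each equation $e$ of the system sets a sum of literals, with repetitions allowed, equal to an integer $b_e$ that lies between $0$ and the sum of their bounds. Every variable occurs in some equation. In addition we are given:
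\begin{enumerate}[\rm(i)]
\item an \emph{input equation} $x=\xi$ among these equations, whose right-hand side $\xi\in\{0,\dots,U_x\}$ is a parameter;
\item \emph{selector variables} $\eta_1,\dots,\eta_r$ with a common bound $U$, and an integer $0\le q\le r$.
\end{enumerate}
For a $q$-subset $Q$ of $\{1,\dots,r\}$, a \emph{$Q$-solution} is a solution with $\eta_i=U$ for $i\in Q$ and $\eta_i=0$ for $i\notin Q$. The \emph{size} of the system is the total number of literals in its equations.
\end{Definition}

The size does not depend on the magnitude of the bounds and constants. The aim of this section is the following theorem.

\begin{Theorem}\label{simulation}
Let $H$ be wild. From a selector system of size $S$ with $q\ge1$ one can construct in polynomial time a supply graph with $O(S)$ links, a demand vector $d$, and capacity vectors $c(\xi)$ with the following properties.
\begin{enumerate}[\rm(i)]
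\item The vector $c(\xi)$ is an affine function of $\xi$, and one of its entries equals $\xi$.
\item We have $c(\xi)\in\cS_{\Sigma_q}(d)$ if and only if the system with input $\xi$ has a $Q$-solution for every $q$-subset $Q$.
\item There are a link $a_y$ of capacity $U_y$ for each variable $y$, and a state $\sigma_Q\in\Sigma_q$ for each $Q$, such that in every routing in state $\sigma_Q$ the amounts of commodity~$1$ on the links $a_y$ form a $Q$-solution.
\end{enumerate}
\end{Theorem}

The encoding of linear equations by flows and transportation problems goes back to \citet{Ita} and \citet{DO}, and the copying of variables around cycles follows the latter paper. The passage between acyclic Eulerian and undirected instances is an idea of \citet{Vyg}. Such encodings fill the links exactly, so they do not tolerate failures. The additional task here is to let certain failures set the selector variables while all other failures do no harm.

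\subsection{A normal form}
Give each selector variable one extra occurrence, which belongs to no equation. If a variable $y$ has $J$ occurrences, replace it by $2J$ \emph{copies} $y_1,\bar y_1,\dots,y_J,\bar y_J$ with bound $U_y$. Impose, with indices modulo $J$, the equations
\[
y_j+\bar y_j=U_y\quad(\text{type }2),\qquad
\bar y_j+y_{j+1}=U_y\quad(\text{type }3).
\]
They force all $y_j$ to have one value $y$ and all $\bar y_j$ to have the value $U_y-y$.

In the original equations, replace the literal at the $j$-th occurrence of $y$ by $y_j$ or $\bar y_j$, as appropriate. These equations get type~$1$. The unbarred copy for the extra occurrence of $\eta_i$ is called the $i$-th \emph{port}.

From each pair $y_j,\bar y_j$, exactly one copy is so far neither a port nor in an equation of type~$1$. Let $\Omega$ be the sum of the bounds of these copies, so that the bounds of all copies sum to $2\Omega$. We add one more equation $e_0$ of type~$1$, which sets the sum of these copies equal to
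\[
b_{e_0}=\Omega-qU-\sum_eb_e ,
\]
where $e$ runs over the original equations. Since $0\le\sum_eb_e\le\Omega-rU$, we have $0\le b_{e_0}\le\Omega$. Every $Q$-solution satisfies $e_0$.

Now every copy lies in exactly one equation of each type, except that the ports lie in none of type~$1$. For an equation $e$, let $\bar b_e\ge0$ be the sum of the bounds of its copies, minus $b_e$. Summing over all equations of one type gives
\begin{equation}\label{totals}
\Bigl(\sum b_e,\ \sum\bar b_e\Bigr)=
\begin{cases}
(\Omega-qU,\ \Omega-(r-q)U)&\text{for type }1,\\
(\Omega,\ \Omega)&\text{for types }2\text{ and }3.
\end{cases}
\end{equation}

\subsection{Three undirected commodities}
Put
\begin{gather*}
d_2=2\Omega,\qquad d_3=2\Omega+qU,\qquad M=rU+2\Omega+8qd_3,\\
d_1=(r-q)(2M+U)+2\Omega+8qd_3 .
\end{gather*}
The nodes of the supply graph are the six terminals, the copies, the equations, nodes $u_i,w_i$ for $i=1,\dots,r$, and two nodes $h,h'$. The links are listed in the following table. The arrows give a reference orientation, and $t_4$ means $t_1$.

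\[
\begin{array}{c|l|l|l}
\text{group}&\text{links}&\text{capacity of each}&\text{for}\\\hline
\mathrm A&s_1\to v,\ \ s_2\to v,\ \ s_3\to v&U_v&\text{each copy }v\\
&v\to e&U_v&\text{each copy $v$ in equation }e\\
&v\to w_i&U&\text{the $i$-th port }v\\
&e\to t_l&b_e&\text{each equation $e$ of type }l\\
&e\to t_{l+1}&\bar b_e&\text{each equation $e$ of type }l\\\hline
\mathrm B&s_1\to u_i&2M+U&i=1,\dots,r\\
&u_i\to t_1\text{ (two links)}&M&i=1,\dots,r\\
&u_i\to w_i,\ \ w_i\to h,\ \ w_i\to h'&U&i=1,\dots,r\\
&s_3\to h,\ \ h'\to t_3&qU&\\
&h\to t_2,\ \ h'\to t_1&(r-q)U&\\\hline
\mathrm C&s_1\to z\text{ ($2q$ links)}&d_3&z\in\{s_2,t_2,s_3,t_3\}\\
&z\to t_1&2qd_3&z\in\{s_2,t_2,s_3,t_3\}
\end{array}
\]

Since $q\le r\le S$, there are $O(S)$ links. The demands do not depend on $\xi$. Only four capacities do, namely those of the links from the input equation and from $e_0$ to $t_1$ and $t_2$. We call these the \emph{input links}. We let $a_y$ be the link from the copy $y_1$ to its equation of type~$1$, or to $w_i$ if $y_1$ is the $i$-th port. Finally we put
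\[
\sigma_Q=\{\,s_1u_i:i\in Q\,\},\qquad T_Q=\{t_1\}\cup\{\,u_i:i\in Q\,\}.
\]

\begin{Lemma}\label{harmless}
Let $q\ge1$. In every state of $\Sigma_q$ that is not of the form $\sigma_Q$ with $|Q|=q$, the network has a routing.
\end{Lemma}
\begin{proof}
The paths $s_1,u_i,t_1$ have total capacity $2Mr$. The failure of a link $s_1u_i$ lowers this by at most $2M$, and the failure of any other link lowers it by at most $M$. At most $q-1$ links of the first kind fail. So at least $2M(r-q)+M\ge d_1$ remains, which suffices for commodity~$1$. For $l=2,3$, send commodity $l$ along $s_l,s_1,t_l$. This is possible because one link survives in each bundle of $2q$ links.
\end{proof}

For the states $\sigma_Q$ we define a digraph $D_Q$. Start with the reference orientation and delete $\sigma_Q$. For $i\in Q$, reverse the arcs $u_i\to w_i$ and $w_i\to h$. Then contract $T_Q$ to the single node $t_1$. The digraph $D_Q$ is acyclic, with topological order
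\[
s_1,\ s_2,\ s_3,\ \text{copies},\ \text{equations},\ (u_i)_{i\notin Q},\ (w_i)_{i\notin Q},\ h,\ (w_i)_{i\in Q},\ h',\ t_2,\ t_3,\ t_1 .
\]
It is also \emph{balanced}: the outgoing capacity minus the incoming capacity is $d_l$ at $s_l$, is $-d_l$ at $t_l$, and is zero elsewhere. At $t_2$ and $t_3$ this follows from \eqref{totals}. At the remaining nodes other than $t_1$ it can be read from the table, and at $t_1$ it then follows by summation.

\begin{Lemma}\label{orient}
Every routing of the undirected network in state $\sigma_Q$ induces a directed routing in $D_Q$, and every directed routing in $D_Q$ arises in this way. Such a routing fills all arcs of $D_Q$.
\end{Lemma}
\begin{proof}
Let $\phi$ number the nodes in topological order, and give the arc $v\to w$ the length $\phi(w)-\phi(v)>0$. Since $D_Q$ is balanced, the sum of capacity times length over all arcs equals $\sum_ld_l(\phi(t_l)-\phi(s_l))$. After the contraction, each path of commodity $l$ becomes an $s_l$--$t_l$ walk. Its length is at least $\phi(t_l)-\phi(s_l)$, with equality only if it follows the orientation. Hence all walks follow the orientation, and all arcs are full.

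Conversely, take a routing in $D_Q$. For $i\in Q$, the $U$ units on the arc from $w_i$ to $u_i$ can continue to $t_1$ on a link of capacity $M\ge U$.
\end{proof}

\begin{Lemma}\label{solve}
The digraph $D_Q$ has a routing if and only if the system has a $Q$-solution. In every routing, the amounts of commodity~$1$ on the links $a_y$ form a $Q$-solution.
\end{Lemma}
\begin{proof}
Take a routing. No arc enters $s_1$ or leaves $t_1$, so the arcs at these two nodes carry only commodity~$1$. For $l=2,3$, the arcs of groups A and B at $s_l$ have total capacity $d_l$, and so do those at $t_l$. Hence they carry only commodity $l$. It follows that the node of an equation $e$ of type $l$ is passed by exactly $b_e$ units of commodity $l$, by $\bar b_e$ units of commodity $l+1$, and by nothing else.

The node $h$ sends $(r-q)U$ units of commodity~$2$ to $t_2$. These must fill the arcs $w_i\to h$ with $i\notin Q$. The remaining flow at $h$ comes from $s_3$, so the arcs $h\to w_i$ with $i\in Q$ carry only commodity~$3$.

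For $i\notin Q$, the node $w_i$ sends $U$ units of commodity~$2$ to $h$ and receives only commodity~$1$ from $u_i$. So the arc from its port is filled with commodity~$2$. For $i\in Q$, it sends $U$ units of commodity~$1$ to $t_1$ and receives only commodity~$3$ from $h$. So the arc from its port is filled with commodity~$1$.

Give each arc leaving a copy the type of its head, counting $w_i$ as type~$1$. We have shown that the arc of type $l$ leaving a copy $v$ carries some amount $v^{(l)}$ of commodity $l$ and the amount $U_v-v^{(l)}$ of commodity $l+1$. Conservation of commodity $l+1$ at $v$ reads
\[
U_v=(U_v-v^{(l)})+v^{(l+1)} .
\]
Thus $v^{(1)}=v^{(2)}=v^{(3)}$. These common values satisfy all equations of the normal form. The $i$-th port has the value $U$ if $i\in Q$ and $0$ otherwise. So we have a $Q$-solution.

Conversely, a $Q$-solution defines flows on the arcs of group A by the same formulas. For $i\notin Q$, send $U$ units of commodity~$2$ along $w_i,h,t_2$. For $i\in Q$, send $U$ units of commodity~$3$ along $s_3,h,w_i,h',t_3$. Fill all other arcs with commodity~$1$. Each commodity $l$ is then an integral $s_l$--$t_l$ flow of value $d_l$, and it decomposes into paths.
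\end{proof}

\subsection{Two directed commodities}\label{ss:directed}
Take the links of the table as arcs in their reference orientation. Add an arc $w_i\to u_i$ of capacity $U$ for each $i$, and $2q$ arcs $s_2\to s_1$ of capacity $d_3$. Keep only commodities $1$ and $2$, so that $s_3$ and $t_3$ become ordinary nodes. Lemma~\ref{harmless} holds for this digraph with the same proof.

\begin{Lemma}\label{directed}
The routings of this digraph in state $\sigma_Q$ induce exactly the restrictions of the routings of $D_Q$ to commodities $1$ and $2$.
\end{Lemma}
\begin{proof}
The only arcs of $D_Q$ that are missing from the digraph are the arcs $h\to w_i$. They carry only commodity~$3$, so a routing of $D_Q$ gives a routing of the digraph.

Conversely, take a routing of the digraph in state $\sigma_Q$. The surviving arcs leaving $s_1$ have total capacity $d_1$. They are therefore filled with commodity~$1$, and no path enters $s_1$. For $i\notin Q$, the flow from $s_1$ to $u_i$ fills all arcs leaving $u_i$, so $w_i\to u_i$ is unused.

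For $i\in Q$, the node $u_i$ can be entered only from $w_i$, so no simple path uses $u_i\to w_i$. The arcs entering $T_Q$ have total capacity $d_1$ and are therefore filled with commodity~$1$. In particular, $w_i\to u_i$ takes all $U$ units that can reach $w_i$, and $w_i\to h$ is unused.

Thus, after the contraction, both commodities use only arcs of $D_Q$. Since $D_Q$ is balanced, its unused capacities form an integral $s_3$--$t_3$ flow of value $d_3$. This flow completes the routing.
\end{proof}

\subsection{Arbitrary wild demand graphs}

\begin{proof}[Proof of Theorem~\ref{simulation}]
Lemmas \ref{harmless}--\ref{directed} prove the theorem when $H$ consists of three disjoint edges or of two disjoint arcs. Any further commodity can be given demand zero and a direct link of capacity zero. This settles the undirected case.

If any two arcs of a simple digraph share their tail or their head, then all arcs share their tail or all share their head. So a wild directed $H$ has arcs $(s_1',t_1')$ and $(s_2',t_2')$ with $s_1'\ne s_2'$ and $t_1'\ne t_2'$. It may happen that $t_1'=s_2'$ or $t_2'=s_1'$.

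Add these terminals to the digraph of Section~\ref{ss:directed} as new nodes. For $l=1,2$, add $2q$ arcs $s_l'\to s_l$ and $2q$ arcs $t_l\to t_l'$, each of capacity $d_l$. One arc of each bundle always survives. A new node with both incoming and outgoing bundles is a terminal of both commodities, so it is not an inner node of any path of a routing. Hence the old and the new digraph have the same routings, apart from the first and the last arc of each path.
\end{proof}

\section{The wild case: One routing per failure state}\label{sec:wild}

\subsection{Arithmetic in selector systems}
An equation or inequality with coefficients $\pm1$, in which variables may be repeated, can be written with literals and at most one slack variable. If it has a solution within the bounds, its right-hand side is in the required range. Multiplication by a constant $C\ge2$ can be expressed in size $O(\log C)$ by repeated doubling.

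Unless another bound is specified, every variable gets the bound $U$ of the selectors. We choose $U$ at least as large as all constants and intermediate results of the arithmetic to be performed. These do not depend on $U$.

A \emph{register} of base $b$ and length $L$ is a group of $bL$ selectors $\eta_{ji}$ with $0\le j<L$ and $0\le i<b$. Its value is
\[
\val(Q)=\sum_{(j,i)\in Q}i\,b^j .
\]
By choosing one selector for each $j$ we obtain every value in $\{0,\dots,b^L-1\}$. The next lemma holds for all $Q$, whether or not they have this form.

\begin{Lemma}\label{multiply}
There are constraints of size $O(bL)$, independent of $Q$, which in a $Q$-solution express the relation $z=\val(Q)\,y$.
\end{Lemma}
\begin{proof}
The constraints
\[
y=y_{ji}+y'_{ji},\qquad y_{ji}\le\eta_{ji},\qquad y'_{ji}\le U-\eta_{ji}
\]
state that $y_{ji}=y$ if $(j,i)\in Q$ and $y_{ji}=0$ otherwise. Put $p_{jb}=0$ and $p_{ji}=y_{ji}+p_{j,i+1}$ for $1\le i<b$. Then $\sum_{i=1}^{b-1}p_{ji}=\sum_ii\,y_{ji}$. Finally put $z_L=0$, $z_j=bz_{j+1}+\sum_{i=1}^{b-1}p_{ji}$ and $z=z_0$. Each $j$ contributes $O(b)$ literals.
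\end{proof}

\subsection{The lower bound}
The plan is to let the failure state select a large modulus, and to require the remainder of the input to have a prescribed pattern of digits. Different moduli will impose essentially independent conditions.

\begin{proof}[Proof of Theorem~\ref{wild}]
Take one register of base $b$ and length $q$. Put
\[
r=qb,\qquad N=b^q,\qquad\Delta=(4^qN)^2,\qquad Z=2\Delta\,3^r .
\]
Then $\log Z=O(r)$. For every $q$-subset $Q$, the modulus $\mu(Q)=Z+\val(Q)$ lies in $I=\{Z,\dots,Z+qN-1\}$. Each of the first $N$ elements of $I$ occurs as a modulus. Let $U_x=\prod_{\mu\in I}\mu$, and consider the system
\begin{equation}\label{system}
x=\xi,\qquad x=\mu(Q)\,y+\rho,\qquad
\rho=2\Delta\sum_{j=0}^{r-1}3^j\delta_j+\varepsilon ,
\end{equation}
where $\delta_j\in\{0,1\}$ and $\varepsilon\in\{0,\dots,\Delta-1\}$. By Lemma~\ref{multiply} and Horner's rule, it can be written as a selector system of size $O(r)$. Let $c(\xi)$ and $d$ be given by Theorem~\ref{simulation}. The supply graph has $O(qb)$ links.

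Call a number \emph{admissible} if it has the form required of $\rho$ in \eqref{system}. An admissible number is less than $Z/2$, and it determines its \emph{digit vector} $\delta\in\{0,1\}^r$. So a $Q$-solution exists if and only if $\xi\bmod\mu(Q)$ is admissible, and its variables $\delta_j$ are then the digits of this remainder.

\smallskip
\emph{Many moduli are nearly coprime.}
Let $\Lambda=\lcm(1,\dots,qN)$. Then $\Lambda\le4^{qN}$ \citep{Han}. Put $g_\mu=\gcd(\mu,\Lambda)$. Among $N$ consecutive integers, a prime power $p^j$ has at most $\lfloor N/p^j\rfloor+1$ multiples. Comparing the exponents of each prime, we see that $\prod_{\mu=Z}^{Z+N-1}g_\mu$ divides $N!\,\Lambda$. Hence this product is at most $(4^qN)^N=\Delta^{N/2}$. It follows that the set
\[
I_0=\{\,\mu:Z\le\mu<Z+N,\ g_\mu\le\Delta\,\}
\]
has at least $N/2$ elements.

\smallskip
\emph{The digit vectors can be chosen independently.}
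Prescribe a digit vector for each $\mu\in I_0$. Since $g_\mu\le\Delta$, we can choose $\varepsilon$ so that the resulting admissible number $\rho_\mu$ is divisible by $g_\mu$. For $\mu\in I\setminus I_0$ take the admissible number $\rho_\mu=0$.

For distinct $\mu,\mu'\in I$, the number $\gcd(\mu,\mu')$ divides $|\mu-\mu'|$, and hence it divides $\Lambda$. So it divides $g_\mu$ and $g_{\mu'}$, and therefore also $\rho_\mu$ and $\rho_{\mu'}$. The congruences $\xi\equiv\rho_\mu\pmod\mu$, $\mu\in I$, are thus pairwise compatible. By the Chinese remainder theorem they have a common solution $0\le\xi<U_x$.

Choose one solution for each prescription. We obtain a set $\Xi$ of at least $2^{rN/2}$ inputs, and $c(\xi)\in\cS_{\Sigma_q}(d)$ for every $\xi\in\Xi$.

\smallskip
\emph{Proof of {\rm(i)}.}
Let $\xi,\xi'\in\Xi$, and suppose that the midpoint of $c(\xi)$ and $c(\xi')$ lies in $\cS_{\Sigma_q}(d)$. By Theorem~\ref{simulation}(i), it equals $c(\xi'')$ for the integer $\xi''=(\xi+\xi')/2$.

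Fix $\mu\in I_0$. The remainders $\rho,\rho',\rho''$ of the three inputs modulo $\mu$ are admissible, and $\rho+\rho'\equiv2\rho''\pmod\mu$. Both sides lie in $[0,Z)$, so they are equal. Since $|\varepsilon+\varepsilon'-2\varepsilon''|<2\Delta$, this implies
\[
\sum_j3^j(\delta_j+\delta_j')=\sum_j3^j\,(2\delta_j'') .
\]
Ternary expansions are unique, so $\delta_j+\delta'_j=2\delta''_j$ for all $j$, and hence $\delta=\delta'$. As this holds for all $\mu\in I_0$, we have $\xi=\xi'$. Lemma~\ref{midpoint} now gives
\[
\iota(\cS_{\Sigma_q}(d))\ge rN/2=qb^{q+1}/2 .
\]

\smallskip
\emph{Proof of {\rm(ii)}.}
Fix a routing of each indecomposable element of $\cS_{\Sigma_q}$ in each state. For $\xi\in\Xi$, write $(c(\xi),d)$ as a sum of indecomposable elements. The link $a_{\delta_j}$ has capacity~$1$, so exactly one summand has positive capacity on it. Call this summand $z^j(\xi)$.

In state $\sigma_Q$, the fixed routings of the summands together form a routing of $(c(\xi),d)$, and only $z^j(\xi)$ contributes flow to $a_{\delta_j}$. By Theorem~\ref{simulation}(iii), the element $z^j(\xi)$ therefore determines the $j$-th digit of $\xi\bmod\mu(Q)$ for every $Q$. So the map $\xi\mapsto(z^0(\xi),\dots,z^{r-1}(\xi))$ is injective on $\Xi$. Hence there are at least $|\Xi|^{1/r}\ge2^{N/2}$ indecomposable elements.
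\end{proof}

\section{The intermediate case: Two undirected commodities}\label{sec:two}

We now show that the logarithm in Theorem~\ref{formulation} is necessary. As in \citet{EIS}, we simulate an arc of capacity one by a small undirected network. This costs several links for each unit of capacity, so only small numbers can be used.

\begin{Theorem}\label{nlogn}
If $H$ is undirected with $\nu(H)\ge2$, then $\iota_H(n)=\Omega(n\log n)$.
\end{Theorem}
\begin{proof}
As before, we may assume that $H$ consists of two disjoint edges. Let $A$ be the set of the $2^L$ numbers $\sum_{j<L}3^j\delta_j$ with $\delta_j\in\{0,1\}$. It contains no midpoint of two of its distinct elements. By Horner's rule, the condition $\xi\in A$ is expressed by a selector system of size $O(L)$ with $r=q=0$ and with all bounds at most $3^L$.

Apply the construction of Section~\ref{ss:directed}. Lemmas \ref{orient}--\ref{directed} hold with $Q=\emptyset$. The links of groups B and C have capacity zero, and we omit them. We obtain a digraph of total capacity $2^{O(L)}$ that has a routing if and only if $\xi\in A$. For $l=1,2$, all arcs at $s_l$ leave it, all arcs at $t_l$ enter it, and both sets have total capacity $d_l$.

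Make the arcs at these four terminals undirected. They include the input links. Split every other arc into parallel arcs of capacity one. Replace each such arc $v\to w$ by two new nodes $p,p'$, a link $pp'$ of capacity~$2$, and the links
\[
vp,\quad p'w,\quad s_1p',\quad s_2p',\quad pt_1,\quad pt_2
\]
of capacity~$1$. For each replacement, raise both demands by one.

The links at each terminal still have total capacity equal to its demand. So every routing fills them with that commodity, directed away from $s_l$ or towards $t_l$. Let $\varphi_l$ be the net flow of commodity $l$ from $v$ to $p$. By conservation, its net flow is $1-\varphi_l$ from $p'$ to $p$ and $\varphi_l$ from $p'$ to $w$. The capacities require
\[
|\varphi_1|+|\varphi_2|\le1,\qquad|1-\varphi_1|+|1-\varphi_2|\le2 .
\]
The integer solutions are $(0,0)$, $(1,0)$ and $(0,1)$, which are exactly the flows allowed on the arc $v\to w$. Thus the undirected network, which has $n_0=2^{O(L)}$ links, has a routing if and only if $\xi\in A$.

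Now replace the four input links by $J$ parallel sets of four links, and give the $j$-th set the capacities for an input $\xi_j$. In the $j$-th failure state, all these sets except the $j$-th fail. The capacity vector is an affine function of $(\xi_1,\dots,\xi_J)$, and it is survivable if and only if $(\xi_1,\dots,\xi_J)\in A^J$. By Lemma~\ref{midpoint}, at least $JL$ integer variables are needed. For large $n$ we can take $L=\Theta(\log n)$ with $n_0\le n/2$, and $J=\lfloor n/8\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The first case follows from \eqref{trivial} and Lemma~\ref{linear}. The second follows from Theorems \ref{formulation} and~\ref{nlogn}. The third follows from \eqref{trivial} and Theorem~\ref{wild}(i) with $b=2$ and $q=\Theta(n)$.
\end{proof}

\section{The design problem}\label{sec:design}

\begin{Definition}
Let $G$, a failure model $\Sigma$, demands $d$, existing capacities $c^0\in\Z^E_+$ and costs $W\in\Z^E_+$ be given. The \emph{survivable capacity expansion problem} is
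\[
\min\{\,W^T(c-c^0):c\ge c^0,\ c\in\cS_\Sigma(d)\,\}.
\]
Numbers are encoded in binary. The failure model is given as a list, or by the number $q$ if it is $\Sigma_q$.
\end{Definition}

The following two subsections prove Theorem~\ref{complexity}.

\subsection{Tame demand graphs}
Compute $\cG$ in $m$ rounds, each time adding the forms of $\cF$ and discarding duplicates. Compute each function $\gamma_g$ by a shortest path computation in $(\Z/B\Z)^m$. This takes time $2^{O(m\log m)}$. For each of the $B^n$ residue classes of $c$ modulo $B$, Theorem~\ref{japanese} turns the problem into an integer linear program with $n$ variables and at most $2^m|\cG|+n$ inequalities. The algorithm of \citet{Kan} solves it in time $n^{O(n)}$ times a polynomial in its encoding length. The total time is $2^{O(m\log m)}$ times a polynomial in the input length.

\subsection{Wild demand graphs}
We use the encoding of satisfiability by residues due to \citet{SM}. Assign the first few primes to the variables of a 3-CNF formula. For each of these primes forbid all residues except $0$ and $1$. For each clause forbid the falsifying residue modulo the product of its primes. This yields pairs $(\alpha_i,\mu_i)$, $i=1,\dots,N$, with $0\le\alpha_i<\mu_i$ and $\mu_i\ge2$, such that the formula is satisfiable if and only if some integer $\xi$ satisfies
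\begin{equation}\label{incongruence}
\mu_i\nmid\xi+\alpha_i\qquad\text{for }i=1,\dots,N .
\end{equation}
Both $N$ and the $\mu_i$ are polynomially bounded in the length of the formula. By repeating pairs, we may assume that $N$ is at least this length. It suffices to consider $0\le\xi\le U_x:=\prod_i\mu_i$.

\smallskip
\emph{The selector system.}
Choose $L=O(\log N)$ such that $\mu_i\le2^L$ for all $i$ and the interval $(2^{L+1},2^{L+2}]$ contains $N$ distinct primes $P_1,\dots,P_N$. We store the instance in the numbers $z_0=\prod_iP_i$ and $0\le z_1,z_2<z_0$, where
\[
z_1\equiv-\alpha_i,\qquad z_2\equiv-\mu_i\pmod{P_i}\qquad\text{for all }i .
\]
Take three registers of base $2$ and lengths $L$, $L$ and $L+2$, and let $q=3L+2$. Denote their values by $\alpha$, $\mu-2$ and $P-2$. As $Q$ varies, the triple $(\alpha,\mu,P)$ takes exactly the values with
\[
0\le\alpha<2^L,\qquad2\le\mu\le2^L+1,\qquad2\le P\le2^{L+2}+1 .
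\]
The system consists of $x=\xi$ and the requirement that at least one of the relations
\begin{equation}\label{four}
P\mid z_0,\qquad P\mid z_1+\alpha,\qquad P\mid z_2+\mu,\qquad\mu\mid x+\alpha
\end{equation}
is false. To test a relation $D\mid z$, we impose
\[
z=Dy+\rho,\qquad\delta\le\rho\le(D-1)\delta,\qquad\delta\in\{0,1\}.
\]
These constraints are always solvable, and they force $\delta=1$ if $D\nmid z$ and $\delta=0$ otherwise. We require the four variables $\delta$ to have sum at least~$1$. By Lemma~\ref{multiply}, the system has size $O(L)$. Its constants have polynomially many digits.

The first relation in \eqref{four} holds only if $P=P_i$ for some $i$. Since $\alpha,\mu<P_i$, the next two then hold exactly if $(\alpha,\mu)=(\alpha_i,\mu_i)$. So the system has a $Q$-solution for every $Q$ if and only if \eqref{incongruence} holds. Theorem~\ref{simulation} gives a network with $O(\log N)$ links in which $c(\xi)$ is survivable exactly for these $\xi$.

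\smallskip
\emph{The costs.}
Let $c^0$ be the componentwise minimum of the vectors $c(\xi)$, and let $e$ be the input equation. Then $c(\xi)-c^0$ is supported on the input links $et_1,et_2,e_0t_1,e_0t_2$, where it equals
\begin{equation}\label{shape}
(\xi,\ U_x-\xi,\ U_x-\xi,\ \xi).
\end{equation}
Give these links cost $1$ and all other links cost $2U_x+1$. Then every $c(\xi)$ costs $2U_x$. It remains to show that every survivable expansion of cost at most $2U_x$ has the form \eqref{shape}.

Such an expansion adds amounts $\xi_1,\dots,\xi_4$ of sum at most $2U_x$ to the input links, and it adds nothing elsewhere. Fix a routing in some state $\sigma_Q$. The surviving links entering $T_Q$, and the links of groups A and B at $t_2$, have total capacities
\[
\kappa_1=d_1+\xi_1+\xi_3-U_x\qquad\text{and}\qquad\kappa_2=d_2+\xi_2+\xi_4-U_x ,
\]
respectively. The links entering $Y=T_Q\cup\{t_2\}$ have total capacity $\kappa_1+\kappa_2\le d_1+d_2$. So they are filled by paths of commodities $1$ and $2$ that enter $Y$ once and never leave it.

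As before, the surviving links leaving $s_1$ are filled with commodity~$1$. Thus $2qd_3$ units of commodity~$1$ go from $s_1$ to $t_2$, and they fill the link $t_2t_1$. Commodity~$2$ must therefore reach $t_2$ on links of groups A and B, which gives $\kappa_2\ge d_2$. Clearly $\kappa_1\ge d_1$. It follows that
\[
\xi_1+\xi_3=\xi_2+\xi_4=U_x .
\]
Finally, the input links are full, and their flow must reach $e$ and $e_0$ from the copies. This gives $\xi_1+\xi_2\le U_x$ and $\xi_3+\xi_4\le U_x$. Together, these relations imply \eqref{shape} with $\xi=\xi_1$.

So the optimal value is at most $2U_x$ if and only if the formula is satisfiable. This completes the proof of Theorem~\ref{complexity}.\qed

\smallskip
In particular, for wild $H$ there is no algorithm whose running time is $2^{n^{O(1)}}$ times a polynomial in the input length, unless every problem in NP can be solved in quasi-polynomial time.

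\section*{Conclusions}
For tame demand graphs, the routing variables of all failure states together can be replaced by logarithmically many binary digits per link. For every other demand graph and any fixed number of link failures, no reformulation saves more than a constant factor in the worst-case number of integer variables.

The demands in Theorem~\ref{wild} are large. They have $O(q^2b^{q+1})$ binary digits, which is polynomial in $n$ for fixed $q$. Large demands cannot be avoided: if the total demand is $D$, then $\cS_\Sigma(d)$ is a union of at most $(D+1)^n$ translates of $\Z^n_+$, so $O(n\log(D+2))$ integer variables suffice.

We have not treated partial failures of links, nor local and global rerouting. It would also be of interest to classify families of supply graphs in the way that demand graphs are classified here, since Theorem~\ref{formulation} applies to every family that satisfies \eqref{property} with constant $K$ and $\lambda$.

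\end{document}
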